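\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Inference with weights under dependent assignment: Residualized intervals are valid for arbitrary rules based on covariate totals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hartman, Hazlett and Sadeghpour (2025) justify the robust standard error from a weighted, fully interacted outcome regression when units enter treatment independently. Quotas, budgets and peer effects violate this assumption. We show that the same intervals, with logistic or entropy balancing weights, remain valid when the treated group is selected by an arbitrary unknown rule that scores candidate groups by their covariate totals. The rule may be discontinuous or deterministic, and it may make the treated differ systematically from the controls. No outcome model is assumed. We require overlap and a mildly regular density for the continuous covariates; for smooth rules the density is not needed. Coverage holds for the sample ATE and ATT, and, with the usual correction, for the population ATE when the fitted weighting model has a limit. We also determine how much randomness design-based inference needs. Coverage holds conditionally on the sample if two independent runs of the rule coincide with vanishing probability. Under constant effects this condition is necessary as well.
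\end{abstract}

\section{Introduction}

An investigator who weights an observational sample needs a standard error for the resulting comparison. Hartman, Hazlett and Sadeghpour (2025), henceforth HHS, recommend the HC0 standard error from a weighted version of the interacted regression of Lin (2013). They show that this ``residualized'' standard error is valid for sample estimands, and that one added term extends it to population estimands. Their design-based and superpopulation derivations take treatments to be independent Bernoulli draws, and are carried out with the true inverse probabilities as weights.

Independence is often hard to defend. A program has a fixed number of places. An agency must exhaust a budget, or admit a cohort with a prescribed average income. Take-up responds to the take-up of others. Must the investigator then learn the rule that was used? Must that rule contain any randomness at all?

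We show that neither is needed, provided that the rule judges a candidate treated group by its totals of the features used for weighting. Apart from measurability and overlap, nothing is assumed about how those totals are scored. The weights are estimated, and the outcomes may depend on the covariates in any way. Theorem~\ref{thm:main} gives the limit law and the coverage of the residualized interval over this class of mechanisms. Theorem~\ref{thm:sharp} shows that its condition for design-based coverage cannot be weakened.

Conditioning on covariate totals is an old idea. Rosenbaum (1984) uses it to obtain permutation tests under a logistic model, and it underlies the residual variance approximations of H\'ajek (1964) and Deville and Till\'e (2005) in survey sampling. Existing results on dependent assignment mostly concern designs chosen by an experimenter. Li and Ding (2020) study regression adjustment after rerandomization. Wang and Li (2022) let the acceptance probability vanish, as long as it dominates the error of a normal approximation; unlike us, they allow arbitrary finite populations and a growing number of covariates. Davezies, Hollard and Vergara Merino (2024) analyze the cube method under linear conditional means, and Klosin and Roth (2026) treat dependent designs that are known. Cattaneo, He and Yu (2025) allow unknown dependence within a one-parameter Curie--Weiss family without covariates, together with outcome interference, which we exclude. To our knowledge, no earlier result covers a mechanism that is at once confounded, dependent and an arbitrary unknown function of the totals.

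The proof borrows from the study of random number partitioning. Factorial moments, and the rank argument that discards linearly dependent configurations, are used there by Borgs, Chayes, Mertens and Nair (2009), following Borgs, Chayes and Pittel (2001). Concetti and Franchini (2026) obtain Poisson statistics for random linear energies at macroscopic levels. Perturbing the inputs of a discrete optimization problem comes from smoothed analysis (Beier and V\"ocking, 2006), and our local limit argument follows Stone (1965). The new ingredient is a moment formula that is uniform over all measurable functions of the totals and also carries the estimation error of each candidate assignment (Lemma~\ref{lem:mom}).

\section{Background}

\subsection{Notation and assumptions}

The sample $\cS$ consists of $n$ iid units $(X_i,Y_i(0),Y_i(1))$. We observe $X_i$, a treatment $Z_i\in\{0,1\}$ and $Y_i=Y_i(Z_i)$. Let $\tau_i=Y_i(1)-Y_i(0)$, and let $\phi_i=\phi(X_i)\in\mathbb R^p$ be the features used for weighting, with $p$ fixed. For $z\in\{0,1\}^n$ the treated totals are
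\[
T_z=\sum_i z_i\phi_i .
\]
Thus $T_\one$ is the vector of totals over the whole sample.

\begin{assumption}[Population]\label{as:pop}
The matrix $\E[\phi\phi^\top]$ is nonsingular, and $\iota^\top\phi=1$ for some vector $\iota$. We have $\E\exp(a|\phi|)<\infty$ for every $a$, and $\E[Y(0)^4+Y(1)^4]<\infty$. The two potential outcomes are not both almost surely linear in $\phi$.
\end{assumption}

After a linear change of coordinates, the smallest closed subgroup of $\mathbb R^p$ containing the support of $\phi$ is $\GG=\mathbb Z^d\times\mathbb R^m$, with $d+m=p$. We use these coordinates and write $t=(t^{\rm d},t^{\rm c})$. Typically the intercept and dummy variables form the discrete part, and the other features form the continuous part. Integrals over $\GG$ use counting measure times Lebesgue measure.

\subsection{Weighting methods}

Fix a known baseline probability $e_0(X)$, bounded away from zero and one. The default is $e_0=1/2$. Define
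\[
\operatorname{logit}e_\theta(X)=\operatorname{logit}e_0(X)+\theta^\top\phi(X),\qquad \mu(\theta)=\sum_i e_\theta(X_i)\phi_i .
\]
Let $\theta_z$ solve $\mu(\theta_z)=T_z$. Then $\hat\theta=\theta_Z$ is the usual logistic regression estimate, and we put $\hat e_i=e_{\hat\theta}(X_i)$. We write $P_\theta$ for the law of independent treatments with probabilities $e_\theta(X_i)$. It is a working device and need not be the law of $Z$.

\paragraph{Inverse propensity weights.} Let $g_\theta=1$ for the ATE and $g_\theta=e_\theta$ for the ATT, and put $\hat g_i=g_{\hat\theta}(X_i)$. Treated units receive $w_i=\hat g_i/\hat e_i$ and controls receive $w_i=\hat g_i/(1-\hat e_i)$.

\paragraph{Entropy balancing.} For the ATT we also consider the weights of Hainmueller (2012). Treated units receive weight one. Controls receive $e_\theta(X_i)/(1-e_\theta(X_i))$, with $\theta$ chosen so that their weighted feature totals equal $T_Z$.

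\paragraph{Effect estimator.} Let $\hat\beta_z$ be the weighted least squares coefficient of $Y$ on $\phi$ in arm $z$, and let $\hat\gamma=\hat\beta_1-\hat\beta_0$. Let $\phi^\star$ be the mean of $\phi$ in the whole sample (ATE) or among the treated (ATT). The treatment coefficient in the residualized regression of HHS, and its HC0 variance, are
\[
\hat\tau=\phi^{\star\top}\hat\gamma,\qquad
\hat\Var=\sum_i\ell_i^2\,(Y_i-\phi_i^\top\hat\beta_{Z_i})^2,\qquad
\ell_i=w_i\,\phi^{\star\top}\Big(\sum_{j:Z_j=Z_i}w_j\phi_j\phi_j^\top\Big)^{-1}\phi_i .
\]
Fix $\alpha\in(0,1/2)$ and let $c_\alpha$ be the $1-\alpha/2$ normal quantile. The residualized interval is $\mathrm{CI}=\hat\tau\pm c_\alpha\hat\Var^{1/2}$.

\section{Resampling frameworks: How is treatment assigned?}

\subsection{Assignment mechanisms}

We replace independent assignment by the following condition. The investigator need not know which case applies, nor the functions $F_n$ and $L_n$.

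\begin{assumption}[Assignment through totals]\label{as:mech}
For some constant $A\ge1$, one of the following holds.

(i) \emph{Tilted assignment.} We have $\Pr(Z=z\mid\cS)\propto F_n(T_z)P_0(z)$. The function $F_n:\GG\to[0,\infty)$ may depend on $\cS$, and $F_n(t)\le F_n(t')\exp(A|t-t'|)$ whenever $t$ and $t'$ have the same discrete part.

(ii) \emph{Selected assignment.} We have $e_0=1/2$ and $m\ge1$, and $\phi$ has a density $f$ on $\GG$ with
\[
\int|f(t+h)-f(t)|\,dt\le A|h|^{1/A}\qquad\text{for all }h\in\{0\}\times\mathbb R^m .
\]
The assignment $Z$ minimizes $L_n(T_z,U_z)$ over $z\in\{0,1\}^n$, with ties broken at random. The $U_z$ are iid uniform variables independent of $\cS$. The loss $L_n$ is any measurable function with values in $[-\infty,\infty]$. It may also depend on $T_\one$ and on the features of all units, with their continuous parts rounded to a grid of mesh $n^{-A}$.
\end{assumption}

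Case (i) places no further restriction on the law of the features. Case (ii) places no regularity restriction on the rule. A loss that ignores $U_z$ gives a deterministic optimizer. The loss $-\log(U_z)/F(T_z)$ gives $\Pr(Z=z\mid\cS)\propto F(T_z)$, for any measurable $F\ge0$ with a positive normalizing sum. Some rounding in case (ii) is necessary. The exact totals almost surely identify $z$, so a loss that could consult the exact features could implement any assignment whatever.

\begin{assumption}[Overlap]\label{as:overlap}
For some constant $M$, with probability tending to one, $\hat\theta$ exists and $|\hat\theta|\le M$.
\end{assumption}

This condition concerns an observed quantity. By convexity and the law of large numbers, it holds if $T_Z/n$ stays in a compact subset of the range of $\theta\mapsto\E[e_\theta\phi]$.

\subsection{Design-based}

The design-based framework holds $\cS$ fixed and reruns the assignment mechanism. As in HHS, the fixed sample is itself an iid draw from a population.

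\paragraph{Estimands.} We consider
\[
\tau_\cS=\frac{\sum_i\hat g_i\tau_i}{\sum_i\hat g_i}.
\]
For the ATE this is the usual SATE. For the ATT it weights each effect by the fitted probability of treatment, and we call it the SATT. HHS instead average over the whole design. Some conditioning on the totals is unavoidable if HC0 is used without correction: when $Y(0)=0$ and $Y(1)$ is linear in $\phi$, the residuals vanish although $\hat\tau$ can vary across assignments.

The design-based coverage is the random variable
\[
C_n=\Pr(\tau_\cS\in\mathrm{CI}\mid\cS).
\]
We measure the randomness of the mechanism by the chance that two independent runs on the same sample coincide,
\[
\kappa_n=\E\sum_z\Pr(Z=z\mid\cS)^2 .
\]

\subsection{Inference to the superpopulation}

In the superpopulation framework both $\cS$ and $Z$ are redrawn. The target may be $\tau_\cS$, with coverage $\E[C_n]$, or $\tau_{\rm PATE}=\E[\tau_i]$. The model-based framework of HHS conditions on $Z$ and makes no use of the assignment mechanism, so we do not revisit it.

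\section{Quantifying sampling uncertainty}

\subsection{Overview and main result}

The intuition is simplest when $e_0=1/2$. Under $P_\theta$, assignments with equal totals are equally likely. A rule that sees only the totals should therefore produce something like a draw from $P_{\hat\theta}$ conditioned on its totals, and residualization removes the part of the error that those totals explain. The difficulty is that, with continuous features, each value of the totals belongs to a single assignment. There is then no conditional distribution to which a central limit theorem could apply. We instead show that the errors of the few assignments that a rule ranks best are asymptotically independent of the ranking.

To state the result, let $\epsilon_z=Y(z)-\phi^\top\beta_z(\theta)$ be the residual from the $g_\theta$-weighted population projection of $Y(z)$ on $\phi$. Put $v_\theta=e_\theta(1-e_\theta)$ and
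\begin{align}
a_\theta&=\frac{g_\theta}{\E g_\theta}\Big(\frac{\epsilon_1}{e_\theta}+\frac{\epsilon_0}{1-e_\theta}\Big),
\qquad \sigma^2(\theta)=\min_{x\in\mathbb R^p}\E\big[v_\theta(a_\theta-x^\top\phi)^2\big],\label{eq:a}\\
V(\theta)&=\frac{\E\big[g_\theta^2\{\epsilon_1^2/e_\theta+\epsilon_0^2/(1-e_\theta)\}\big]}{(\E g_\theta)^2}
=\E[v_\theta a_\theta^2]+\frac{\E[g_\theta^2(\epsilon_1-\epsilon_0)^2]}{(\E g_\theta)^2}.\label{eq:V}
\end{align}
Both functions are continuous, $\sigma^2\le V$, and $V>0$. Neither depends on the mechanism.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:pop}--\ref{as:overlap} hold. Consider the ATE with inverse propensity weights, or the ATT with either kind of weights.

(a) We have $n\hat\Var-V(\hat\theta)\to0$ in probability. If $\mathsf N$ is an independent standard normal variable and $\psi$ is bounded and continuous, then
\[
\E\,\psi\big(\hat\theta,\sqrt n(\hat\tau-\tau_\cS)\big)-\E\,\psi\big(\hat\theta,\sigma(\hat\theta)\mathsf N\big)\to0 .
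\]
Consequently $\liminf_n\Pr(\tau_\cS\in\mathrm{CI})\ge1-\alpha$.

(b) The design-based coverage satisfies
\[
\E\big[(1-\alpha-C_n)_+^2\big]\le2\alpha(1-\alpha)\kappa_n+o(1).
\]
In case (i) of Assumption \ref{as:mech}, $\kappa_n\to0$ always holds.

(c) For the ATE, suppose that $\hat\theta$ converges in probability to a constant. Let $\hat S^2_\phi$ be the sample covariance matrix of $\phi$. Then
\[
\liminf_n\Pr\Big(|\hat\tau-\tau_{\rm PATE}|\le c_\alpha\big\{\hat\Var+\hat\gamma^\top\hat S_\phi^2\hat\gamma/n\big\}^{1/2}\Big)\ge1-\alpha .
\]
\end{theorem}

The sequence of mechanisms is arbitrary. Parts (a) and (b) therefore hold uniformly over any family of mechanisms that share the constants $A$ and $M$ and satisfy Assumption~\ref{as:overlap} uniformly. In those parts $\hat\theta$ need not converge. All proofs are in the Appendix.

\subsection{Design-based uncertainty}

Part (b) gives design-based validity as soon as $\kappa_n\to0$, however slowly. The next result is a converse.

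\begin{theorem}\label{thm:sharp}
In the setting of Theorem \ref{thm:main}, suppose that the treatment effect is constant. Then $\E[C_n]\to1-\alpha$, and
\[
\alpha(1-2\alpha)\kappa_n-o(1)\le\E\big[(C_n-1+\alpha)^2\big]\le2\alpha(1-\alpha)\kappa_n+o(1).
\]
In particular, the shortfall $(1-\alpha-C_n)_+$ tends to zero in probability if and only if $\kappa_n\to0$.
\end{theorem}

The two frameworks thus differ in a precise way. Coverage on average over samples needs no randomization. Coverage within a typical sample needs enough randomization that no single assignment retains positive probability in the limit.

\subsection{Extension to the superpopulation}

The correction in part (c) is the one proposed by HHS, who build on Negi and Wooldridge (2021). No further term is needed for dependence among treatments. We ask that $\hat\theta$ have a limit because the rule could otherwise tie the variance $\sigma^2(\hat\theta)$ to the sampling error of the SATE.

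\section{Examples}

\paragraph{Independent assignment.} Taking $F_n=1$ and $e_0=e$ gives the Bernoulli design of HHS, with any propensity score $e(X)$ bounded away from zero and one. Here $\hat\theta\to0$, so the refitted weights converge to the true ones. Taking $F_n(t)=\exp(\theta_0^\top t)$ gives a logistic model with unknown coefficients.

\paragraph{Quotas and peer effects.} Let $F_n(t)=1\{t^{\rm d}\in\mathcal Q_n\}\exp\{nG(t/n)\}$, where $\mathcal Q_n$ is any feasible set of quotas and $G$ is Lipschitz. This allows mean-field interactions of any strength, including those with several equilibria. Parts (a) and (b) apply whenever overlap holds.

\paragraph{A planner with a target.} A planner selects the group whose totals are closest to $n\E[e_{\theta_0}\phi]$, for some $\theta_0$ that the investigator does not know. This rule is deterministic, and it is confounded when $e_{\theta_0}$ is not constant. A draw from $P_{\theta_0}$ comes within $O_p(\sqrt n)$ of the target, so the selected group does too, and $\hat\theta\to\theta_0$. If the features have a density as in case (ii), the intervals in parts (a) and (c) are valid.

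Suppose the planner instead draws uniformly among the $N_n$ groups within a tolerance $o(n)$ of the target, taking the closest group if there are none. This rule also falls under case (ii). Design-based validity then holds whenever $N_n\to\infty$ in probability.

\section{Discussion}

The case for residualized standard errors does not rest on independent assignment. It is enough that the weights and the regression use the features whose totals drove the assignment. For practice, this suggests including every variable that entered a quota, budget or target. The form in which it entered can remain unknown.

Our results have limits. The number of features is fixed, our moment conditions are stronger than those of HHS, and matching weights are not covered. We do not treat the population ATT, which is defined through a fixed propensity score that these mechanisms need not have. Finally, the density condition in case (ii) excludes using both a variable and its square as features, although case (i) allows this.

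\clearpage
\appendix
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Definitions and a local limit theorem}

\subsection{Preliminaries}

Positive constants $c$ and $C$ may change from line to line but do not depend on $n$. ``With high probability'' means with probability tending to one. Write $O_i=(\phi_i,e_0(X_i),Y_i(0),Y_i(1))$ and
\[
\Theta=\{|\theta|\le M+2\},\qquad \mathcal I_\theta=\E[v_\theta\phi\phi^\top],\qquad \omega(\theta)=\det(2\pi\mathcal I_\theta)^{-1/2}.
\]
We write $\E_\theta$ for expectation over $Z\sim P_\theta$ with the sample fixed.

We freely use the uniform law of large numbers for functions that are continuous in $\theta\in\Theta$ and have an integrable envelope. In particular, $\nabla\mu\succeq cnI$ on $\Theta$ with high probability. Since $\mu$ is the gradient of a convex function, this gives
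\begin{equation}\label{eq:inv}
|\theta|\le M+1,\ \ |t-\mu(\theta)|\le cn\ \ \Longrightarrow\ \ t=\mu(\theta')\text{ with }|\theta'-\theta|\le C|t-\mu(\theta)|/n .
\end{equation}

Call a real family $a_\theta(O)$ \emph{admissible} if $|a_\theta|\le\bar a$ and $|a_\theta-a_{\theta'}|\le\bar a|\theta-\theta'|$ on $\Theta$, for some $\bar a(O)$ with $\E\bar a^3<\infty$. For such a family define $\sigma^2(\theta)$ as in \eqref{eq:a}, and put
\[
R_z^\theta=n^{-1/2}\sum_i\{z_i-e_\theta(X_i)\}a_\theta(O_i),\qquad R_z=R_z^{\theta_z},\qquad \chi_u(\theta)=\exp\{-u^2\sigma^2(\theta)/2\}.
\]
Uniformly in $z$ and in $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:lip}
|R_z^\theta-R_z^{\theta'}|\le|\theta-\theta'|\,O_p(\sqrt n).
\end{equation}
Because $\mu(\theta_z)=T_z$, subtracting a linear function of $\phi$ from $a_\theta$ does not change $R_z$. In Sections A1--A3 we may therefore assume that $\E[v_\theta a_\theta\phi]=0$, so that $\sigma^2(\theta)=\E[v_\theta a_\theta^2]$.

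\subsection{Local limit theorem}

Call a function $k$ on $\mathbb R^m$ \emph{band-limited} if it is continuous and integrable and its Fourier transform $\hat k$ has compact support. For $t\in\GG$ put $k_\delta(t)=1\{t^{\rm d}=0\}\,\delta^{-m}k(t^{\rm c}/\delta)$. When $m=0$ we take $k=1$.

\begin{lemma}\label{lem:llt}
Let $k$ be band-limited and fix $u\in\mathbb R$. Take $\delta=1$ or, in case (ii), $\delta=\exp(-\sqrt n)$. Then
\[
\Delta_n=\sup_{\substack{\theta\in\Theta,\ t\in\GG\\|t-\mu(\theta)|\le1}}
\Big|n^{p/2}\,\E_\theta\big[k_\delta(T_Z-t)\exp(\ii uR_Z^\theta)\big]-\omega(\theta)\chi_u(\theta)\int k\Big|\to0
\]
in probability. If $k\ge0$, then $\Delta_n$ is bounded in $L^r$ for every $r<\infty$. When $\delta=1$, the convergence in probability also holds for every continuous $k$ with compact support.
\end{lemma}

\begin{proof}
Let $\underline v=c\exp\{-(M+2)|\phi|\}$, with $c$ so small that $\underline v\le v_\theta$ on $\Theta$. Let $\mathcal D$ be the set of $s\in[-\pi,\pi]^d\times\mathbb R^m$ with $\delta s^{\rm c}$ in the support of $\hat k$. We claim that
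\begin{equation}\label{eq:cramer}
\E[\underline v\,(1-\cos s^\top\phi)]\ge c\min(|s|^2,1),\qquad s\in\mathcal D .
\end{equation}
For small $s$, restrict to $|\phi|\le C$, with $C$ so large that the truncated second moment matrix is nonsingular. Use $1-\cos x\ge x^2/4$ for $|x|\le1$. For $s\ne0$ the left side is continuous and positive, since otherwise $\phi$ would lie in a proper closed subgroup of $\GG$. This proves the claim for bounded $s$, which suffices when $\delta=1$. In case (ii) the left side tends to $\E\underline v>0$ as $|s|\to\infty$, by the Riemann--Lebesgue lemma.

Fourier inversion gives
\[
\E_\theta\big[k_\delta(T_Z-t)\exp(\ii uR_Z^\theta)\big]
=(2\pi)^{-p}\int_{\mathcal D}\hat k(\delta s^{\rm c})\,\E_\theta\exp\{\ii s^\top(T_Z-t)+\ii uR_Z^\theta\}\,ds .
\]
We use the elementary inequalities
\[
|1-e+e\exp(\ii x)|\le\exp\{-e(1-e)(1-\cos x)\},\qquad
1-\cos(x+y)\ge\tfrac12(1-\cos x)-\tfrac12y^2 ,
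\]
where $e\in[0,1]$. They bound the characteristic function in the integrand by
\[
q(s)\exp\Big(\frac{u^2}{n}\sum_i\bar a_i^2\Big),\qquad q(s)=\exp\Big\{-\frac12\sum_i\underline v_i(1-\cos s^\top\phi_i)\Big\}.
\]
Independence and \eqref{eq:cramer} give $\|q(s)\|_{L^r}\le\exp\{-c_rn\min(|s|^2,1)\}$. The volume of $\mathcal D$ is $O(\delta^{-m})$. Hence, by Minkowski's inequality, for each $B\ge0$,
\begin{equation}\label{eq:tail}
\Big\|n^{p/2}\int_{\mathcal D,\ |s|>B/\sqrt n}q(s)\,ds\Big\|_{L^r}\le\int_{|s|>B}\exp(-c_r|s|^2)\,ds+o(1).
\end{equation}

On the remaining region replace $s$ by $s/\sqrt n$, so that $|s|\le B$. Under $P_\theta$, the vector $(n^{-1/2}\{T_Z-\mu(\theta)\},R_Z^\theta)$ is a sum of independent centered terms. Uniformly on $\Theta$, its covariance tends to $\operatorname{diag}(\mathcal I_\theta,\sigma^2(\theta))$ and the sum of third absolute moments tends to zero, both in probability. So the integrand converges uniformly to $\exp(-s^\top\mathcal I_\theta s/2)\chi_u(\theta)\int k$. Letting $B\to\infty$ proves the first claim.

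If $k\ge0$, then $|\E_\theta[k_\delta(T_Z-t)\exp(\ii uR_Z^\theta)]|\le\E_\theta k_\delta(T_Z-t)\le C\int_{\mathcal D}q$. The moment bound follows from \eqref{eq:tail} with $B=0$.

Finally, a continuous $k$ with compact support lies between band-limited functions $k_-\le k\le k_+$ with $\int(k_+-k_-)$ arbitrarily small. To obtain them, convolve $k$ with a narrow band-limited Schwartz approximate identity, and subtract or add a small multiple of $\prod_j\{\operatorname{sinc}^2(x_j)+\operatorname{sinc}^2(x_j+1)\}$. Apply the first claim to $k_-$, and with $u=0$ to $k_+-k_-$.
\end{proof}

\section{The joint law of two assignments}

Let $Z$ and $Z'$ be independent runs of the mechanism given $\cS$. Put $J=+$ if $Z'=Z$, put $J=-$ if $Z'=\one-Z$, and put $J=0$ otherwise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J}
\Pr(J=+)=\kappa_n,\qquad \Pr(J=-)\le\kappa_n .
\end{equation}
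Let $W=n^{-1/2}\sum_i(\tau_i-\tau_{\rm PATE})$.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{as:pop}--\ref{as:overlap}, for any admissible family, $(\theta_Z,\theta_{Z'},W,J,R_Z,R_{Z'})$ is tight. Let $(\vartheta,\vartheta',W,J,R,R')$ be any subsequential limit in law. Given $(\vartheta,\vartheta',W,J)$, we have $R\sim N(0,\sigma^2(\vartheta))$ and $R'\sim N(0,\sigma^2(\vartheta'))$, and these are independent when $J=0$. In case (i), $\kappa_n\to0$.
\end{proposition}

Fix $s,s'\in\mathbb R^p$ and real numbers $u_0,u,u'$. Put
\[
H(z)=\exp(\ii s^\top\theta_z)\{\exp(\ii uR_z)-\chi_u(\theta_z)\},\qquad H'(z)=\exp(\ii s'^\top\theta_z+\ii u'R_z),
\]
with both set to zero if $\theta_z$ does not exist in $\Theta$. By L\'evy's continuity theorem and the symmetry between $Z$ and $Z'$, the statements about the limit follow once we show that
\begin{equation}\label{eq:goal}
\E\big[H(Z)H'(Z')\exp(\ii u_0W)\,1\{J=j\}\big]\to0
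\end{equation}
for $j=0$, and for $j=\pm$ when $u'=0$.

\begin{proof}[Proof of Proposition \ref{prop:main} in case (i)]
Fix $\varepsilon\in(0,1)$ and a continuous probability density $k$ supported in the ball of radius $\varepsilon$. Let $T^*=T_Z-(0,\zeta)$, where $\zeta\sim k$ is independent of everything else. By \eqref{eq:inv}, with high probability $T^*=\mu(\theta^*)$ with $|\theta^*-\hat\theta|\le C/n$.

Given $\cS$ and $T^*=t$, the mass function of $Z$ is proportional to
\[
F_n(T_z)\exp(-\theta^{*\top}T_z)\,P_{\theta^*}(z)\,k_1(T_z-t).
\]
On the support of the last factor, the product of the first two varies by a factor of at most $\exp(C\varepsilon)$. So this mass function is within a factor $\exp(C\varepsilon)$ of the one proportional to $P_{\theta^*}(z)k_1(T_z-t)$.

By Lemma \ref{lem:llt}, the conditional expectation of $\exp(\ii uR_Z^{\theta^*})$ is thus $\chi_u(\theta^*)+O(\varepsilon)+o_p(1)$. Using \eqref{eq:lip} and letting $\varepsilon\to0$ gives $\E[H(Z)\mid\cS]\to0$ in probability.

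Moreover, $P_\theta(z)\le\prod_i(1-\underline v_i)\le\exp(-cn)$ with high probability. The same comparison bounds the largest conditional mass by $C_\varepsilon n^{p/2}\exp(-cn)$ with high probability. Therefore $\kappa_n\to0$. Now \eqref{eq:goal} follows from \eqref{eq:J} and the conditional independence of $Z$ and $Z'$.
\end{proof}

\section{Selected assignment}

This section proves \eqref{eq:goal} in case (ii).

\subsection{Perturbing the sample}

Let $\phi_i^0$ be iid with density $f$, let $\xi_i$ be independent $N(0,I_m)$ vectors, and put $\eta=n^{-A'}$ for a large constant $A'$. Set
\[
\phi_i=\phi_i^0+(0,\eta\xi_i),
\]
and draw the potential outcomes from their conditional law given $\phi_i$. This changes the law of the sample by at most $Cn\eta^{1/A}\to0$ in total variation. It therefore suffices to prove \eqref{eq:goal} for the perturbed sample.

Lemma \ref{lem:llt} remains true for this sample. Its convergence in probability transfers directly. Its moment bound used only \eqref{eq:cramer}, whose proof involves expectations of bounded functions and so survives a small change in total variation.

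With high probability all $\phi_i$ and $\phi_i^0$ have the same rounded values. To see this, consider the set of points with a given continuous coordinate within $n\eta$ of a rounding boundary. Its first $n^2$ translates by multiples of $3n\eta$ are disjoint. Its probability under $f$ is thus at most $n^{-2}+A(3n^3\eta)^{1/A}=o(1/n)$, and $\max_i|\xi_i|\le n$ with high probability. Consequently we may treat $L_n$ as a fixed function given
\[
\cF=\sigma\Big(\phi_1^0,\dots,\phi_n^0,\ \sum_i\xi_i\Big),
\]
which also determines $T_\one$.

Write $T^0_z$, $\mu^0$ and $P^0_\theta$ for quantities computed from the $\phi_i^0$. We work on an $\cF$-measurable event of high probability on which the following hold: $\max_i|\phi_i^0|\le n$; $|\sum_i\xi_i|\le n$; $\nabla\mu^0\succeq cnI$ on $\Theta$; and at least half of the $\phi_i^0$ have norm at most $C$. Given $\cF$, the event $\mathcal E=\{\max_i|\xi_i|\le n\}$ fails with probability at most $\exp(-cn^2)$. On $\mathcal E$, uniformly in $z$ and $\theta\in\Theta$,
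\begin{equation}\label{eq:close}
|T_z-T_z^0|+|\mu(\theta)-\mu^0(\theta)|+|\log P_\theta(z)-\log P^0_\theta(z)|\le n^{-2}.
\end{equation}

Let $D=\GG\cap\{\mu^0(\theta):|\theta|\le M+1\}$, and let $\theta(t)$ be the inverse of $\mu^0$ on $D$. By \eqref{eq:close} and \eqref{eq:inv} applied to $\mu^0$, with high probability $T_Z\in D$ and $|\theta(T_Z)-\theta_Z|\le Cn^{-3}$. The same holds for $Z'$. We may thus make three changes, each of which alters the left side of \eqref{eq:goal} by $o(1)$.
\begin{enumerate}
\item We minimize only over assignments with $T_z\in D$.
\item We replace $\theta_z$ by $\theta(T_z)$, using \eqref{eq:lip}.
\item We delete from $R_z^\theta$ and $W$ the terms of units with $\bar a_i+|\tau_i|>n^{2/5}$. With high probability there are none.
\end{enumerate}
After the last change each unit contributes $O(n^{-1/10})$ to $R_z^\theta$ and to $W$. Lemma \ref{lem:llt} is unaffected, because its moment bound does not involve $R_z^\theta$.

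Finally, with $\Lambda(\theta)=\sum_i\log\{1+\exp(\theta^\top\phi_i^0)\}$, define
\[
\lambda(t)=n^{-p/2}\,\omega(\theta(t))\exp\{\Lambda(\theta(t))-\theta(t)^\top t\},\qquad t\in D .
\]
The exponent is the entropy of $P^0_{\theta(t)}$, which is at least $cn$. Also, $D$ contains every point of $\GG$ within distance $cn$ of $\mu^0(0)$. Hence $\lambda\ge1$ for large $n$, and $\int_D\lambda\to\infty$.

\subsection{Moments of the totals}

Call $\{z,\one-z\}$ a \emph{mirror pair}. Let $\sum^*$ denote a sum over tuples $\bz=(z_1,\dots,z_r)$ of assignments from distinct mirror pairs, with every $T_{z_j}\in D$.

\begin{lemma}\label{lem:mom}
Fix $r\ge1$, $K>0$ and real numbers $u_0,\dots,u_r$. Let $b_0:D\to[0,1]$ and $b:D^r\to\mathbb C$ be measurable, with $\int b_0\lambda\le K$ and $|b(\bt)|\le\prod_jb_0(t_j)$. Uniformly over such functions,
\begin{multline*}
\E\Big[{\sum}^*b(T_{z_1},\dots,T_{z_r})\exp\Big(\ii u_0W+\ii\sum_ju_jR_{z_j}\Big)\,\Big|\,\cF\Big]\\
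=\E[\exp(\ii u_0W)\mid\cF]\int b(\bt)\prod_j\chi_{u_j}(\theta(t_j))\lambda(t_j)\,d\bt+o_p(1).
\end{multline*}
\end{lemma}

\begin{proof}
Call $\bz$ \emph{free} if $\one,z_1,\dots,z_r$ are linearly independent. Call it \emph{complete} if every pattern in $\{0,1\}^r$ equals $(z_{1i},\dots,z_{ri})$ for some unit $i$. Complete tuples are free, and the members of a free tuple lie in distinct mirror pairs. For $\bt\in D^r$ write $\theta_j=\theta(t_j)$ and
\[
\Xi_\bz(\bt)=\exp\Big(\ii u_0W+\ii\sum_ju_jR_{z_j}^{\theta_j}\Big).
\]

\emph{Step 1: a smooth density for free tuples.} For a free tuple choose $r+1$ \emph{pivot} units on which $\one,z_1,\dots,z_r$ remain linearly independent. Let $\mathcal H_\bz$ be generated by $\cF$ and the data of all other units. Given $\mathcal H_\bz$, the pivot noises are independent normal vectors conditioned on their sum.

The discrete parts of the $T_{z_j}$ are then fixed. The continuous parts are Gaussian with covariance $\eta^2\Gamma\otimes I_m$, where $\Gamma$ belongs to a finite set of nonsingular matrices determined by $r$. The conditional density $f_\bz(\bt)$ of $(T_{z_1},\dots,T_{z_r})$ is therefore at most $n^C$, and is $n^C$-Lipschitz in its continuous coordinates.

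Let $\Xi^\circ_\bz(\bt)$ be $\Xi_\bz(\bt)$ with the terms of the pivot units omitted. It is $\mathcal H_\bz$-measurable, and $|\Xi_\bz-\Xi^\circ_\bz|\le Cn^{-1/10}$. Define
\[
\rho(\bt)=\sum_{\bz\text{ free}}\E[f_\bz(\bt)\,\Xi^\circ_\bz(\bt)\mid\cF],
\]
and let $\rho_0$ be the same function when $u_0=\dots=u_r=0$. The free tuples contribute $\int b\rho$, with an error of at most $Cn^{-1/10}\int|b|\rho_0$. They account for the stated formula if, uniformly on $D^r$,
\begin{equation}\label{eq:rho}
\frac{\rho(\bt)}{\prod_j\lambda(t_j)}=\E[\exp(\ii u_0W)\mid\cF]\prod_j\chi_{u_j}(\theta_j)+o_p(1).
\end{equation}

\emph{Step 2: proof of \eqref{eq:rho}.} Put $Q(\bz)=\prod_jn^{p/2}P^0_{\theta_j}(z_j)/\omega(\theta_j)$. These weights sum to at most $n^C$. Under $\bigotimes_jP^0_{\theta_j}$, each of at least $n/2$ units shows any given pattern with probability at least $c$, independently. Thus
\begin{equation}\label{eq:incomplete}
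\sum_{\bz\text{ incomplete}}Q(\bz)\le n^C\exp(-cn).
\end{equation}
We now make five replacements in the left side of \eqref{eq:rho}.

First, we replace $1/\prod_j\lambda(t_j)$ by $Q(\bz)$ in each term. By definition,
\[
Q(\bz)\prod_j\lambda(t_j)=\exp\Big\{\sum_j\theta_j^\top(T^0_{z_j}-t_j)\Big\},
\]
which is $1+O(1/n)$ if all $|T^0_{z_j}-t_j|\le1/n$. For every other free tuple, $\E[f_\bz(\bt)\mid\cF]\le\exp(-cn^2)$. Indeed, this expectation is a Gaussian density in the continuous coordinates, centered within $n\eta$ of each $T^0_{z_j}$, with covariance between $c\eta^2I$ and $rn\eta^2I$. As there are at most $2^{rn}$ tuples, these terms are negligible under either weighting.

Second, let $k\propto\prod_l\operatorname{sinc}^4(x_l)$. This is a band-limited probability density with a finite first moment. Take $\delta=\exp(-\sqrt n)$. We replace $f_\bz(\bt)$ by $\E[\prod_jk_\delta(T_{z_j}-t_j)\mid\mathcal H_\bz]$, at a total cost of $n^C\delta$ by the Lipschitz bound. Since $\Xi^\circ_\bz$ is $\mathcal H_\bz$-measurable, the inner conditioning can then be dropped.

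Third, we replace $\Xi^\circ_\bz$ by $\Xi_\bz$.

Fourth, we extend the sum to all tuples. By \eqref{eq:incomplete} this costs at most $n^C\delta^{-rm}\exp(-cn)\to0$.

Fifth, we replace $P^0_{\theta_j}$ by $P_{\theta_j}$, using \eqref{eq:close}. The complement of $\mathcal E$ contributes at most $n^C\delta^{-rm}\exp(-cn^2)$.

The sum over tuples now factorizes, leaving
\[
\E\Big[\exp(\ii u_0W)\prod_j\frac{n^{p/2}}{\omega(\theta_j)}\,\E_{\theta_j}\big\{k_\delta(T_Z-t_j)\exp(\ii u_jR_Z^{\theta_j})\big\}\,\Big|\,\cF\Big].
\]
On $\mathcal E$ we have $|t_j-\mu(\theta_j)|\le1$. The error in Lemma \ref{lem:llt} tends to zero in probability and is bounded in every $L^r$, so its conditional moments given $\cF$ tend to zero in probability. The last display therefore equals the right side of \eqref{eq:rho}, uniformly in $\bt$.

Each replacement costs $o(1)$, plus $o(1)$ times the value at $u_0=\dots=u_r=0$ of the expression being modified. At that value all terms are nonnegative, and the calculation just given shows that the expression is $1+o_p(1)$. This proves \eqref{eq:rho}.

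\emph{Step 3: tuples that are not free.} An assignment with $T_z\in D$ is not constant, since $\sum_iz_i=\iota^\top T_z$ lies strictly between $0$ and $n$. (The continuous part of $\iota$ is zero, because $\iota^\top t$ is an integer on all of $\GG$.) A tuple in $\sum^*$ that is not free therefore has a maximal free subtuple of some size $1\le r'<r$. Its other members lie in the span of $\one$ and this subtuple.

The subtuple must be incomplete. If it were complete, a binary vector in the span would define an affine map from $\{0,1\}^{r'}$ to $\{0,1\}$. Such a map is a constant, a coordinate, or one minus a coordinate. Each of these possibilities is excluded from $\sum^*$.

The span contains at most $2^{r'+1}$ binary vectors, so each subtuple has a bounded number of extensions. Bound $|b|$ by the product of $b_0$ over the subtuple. The first replacement in Step 2, the bound $f_\bz\le n^C$ and \eqref{eq:incomplete} then bound the total contribution by $\sum_{r'<r}K^{r'}n^C\exp(-cn)\to0$.
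\end{proof}

\subsection{The selected assignment}

\begin{proof}[Proof of Proposition \ref{prop:main} in case (ii)]
Condition on $\cF$. Append an independent uniform tie-breaker to each $U_z$, and order pairs $(t,U)$ first by loss and then by tie-breaker. Let $\nu$ be the product of $\lambda(t)\,dt$ on $D$ and the law of $U$. Ties in this order are $\nu$-null, and the total mass of $\nu$ tends to infinity. So, for fixed $K\ge1$ and large $n$, there is an initial segment $\mathcal B$ of the order with $\nu(\mathcal B)=K$. Call $z$ \emph{short-listed} in a run if $(T_z,U_z)\in\mathcal B$.

Let $N$ be the number of short-listed assignments in one run. Apply Lemma \ref{lem:mom} with $r=1,2$ and $b_0(t)=\Pr\{(t,U)\in\mathcal B\}$. Pairs of assignments within a mirror pair contribute at most $2N$ to $N^2$. Hence
\[
\E[N\mid\cF]=K+o_p(1),\qquad \E[N^2\mid\cF]\le K^2+2K+o_p(1).
\]
By Chebyshev's inequality, $\Pr(N=0\mid\cF)\le2/K+o_p(1)$. If $N>0$ the selected assignment is short-listed. At a cost of $O(1/K)+o(1)$, we may thus insert in \eqref{eq:goal} the indicator that $Z$ and $Z'$ are short-listed in their respective runs.

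For $j=0$, the variable inside the expectation then equals
\begin{equation}\label{eq:winner}
{\sum_{z_1,z_2}}^{\!*}\ H(z_1)H'(z_2)\exp(\ii u_0W)\,I(z_1,z_2)\prod_o(1-I_o).
\end{equation}
Here $I(z_1,z_2)$ indicates that $z_1$ in the first run, and $z_2$ in the second, is short-listed and beats all other candidates in these two mirror pairs. The product is over the remaining mirror pairs $o$. The variable $I_o$ indicates that some candidate in $o$ beats $z_1$ in the first run or $z_2$ in the second.

For $j=\pm$ the same formula holds with a single summation index $z_1$, and with $z_2=z_1$ or $z_2=\one-z_1$. In that case $u'=0$, so $H'(z_2)$ is a function of $T_{z_1}$ given $\cF$.

Write $I_o=\sum_{y\in o}I_y$, sharing the value equally among the members of $o$ that make $I_o=1$. If $I(z_1,z_2)I_y>0$, then $y$ is short-listed in at least one run. The Bonferroni inequalities give
\[
\Big|\prod_o(1-I_o)-\sum_{l<r}(-1)^lS_l\Big|\le S_r,\qquad S_l=\frac1{l!}{\sum_{y_1,\dots,y_l}}^{\!\!*}\ I_{y_1}\cdots I_{y_l},
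\]
where the $y$'s range outside the mirror pairs of $z_1$ and $z_2$.

Insert this expansion in \eqref{eq:winner} and integrate out the $U$'s of both runs. Because $T_{\one-y}=T_\one-T_y$, each product of indicators becomes a measurable function of the totals alone. Because different mirror pairs have independent $U$'s, this function is bounded by a product of factors $b_0(t_j)$. Here $b_0(t)$ is now the probability that an assignment with totals $t$ is short-listed in at least one run, so that $\int b_0\lambda\le2K$.

Lemma \ref{lem:mom} therefore applies to every term. For each $l<r$, apply it to the two parts of $H(z_1)$: once with $u_1=u$, and once with $u_1=0$ and the factor $\chi_u(\theta(t_1))$ absorbed into $b$. The two main terms are equal and cancel, leaving $o_p(1)$. The remainder involving $S_r$ has conditional expectation at most $2(2K)^{r+2}/r!+o_p(1)$.

The variable in \eqref{eq:winner} is bounded by $2$, so these bounds pass to its unconditional expectation. Letting $n\to\infty$, then $r\to\infty$, then $K\to\infty$ proves \eqref{eq:goal}.
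\end{proof}

\section{Residualized regression: derivations}

\subsection{Linearization and the HC0 variance}

For a bounded function $h(O)$, Proposition \ref{prop:main} gives $n^{-1}\sum_i(Z_i-\hat e_i)h(O_i)\to0$ in probability. Since $|Z_i-\hat e_i|\le1$, truncation extends this to integrable $h$. Finite bracketing makes it uniform over any family $h_\theta$ that is continuous in $\theta\in\Theta$ and has an integrable envelope. Thus
\begin{equation}\label{eq:lln}
\sup_{\theta\in\Theta}\Big|\frac1n\sum_iZ_ih_\theta(O_i)-\E[e_{\theta'}h_\theta]\big|_{\theta'=\hat\theta}\Big|\to0
\end{equation}
in probability, and likewise for the controls. All families used below have values and derivatives bounded by $C(1+|Y(0)|+|Y(1)|)\exp(C|\phi|)$, or by its square in the case of the variance. By Assumption~\ref{as:pop} and H\"older's inequality, this envelope has a finite third moment.

\paragraph{Inverse propensity weights.} By \eqref{eq:lln}, $\hat\beta_z-\beta_z(\hat\theta)=o_p(1)$. The equation $\mu(\hat\theta)=T_Z$ gives $\phi^\star=\sum_i\hat g_i\phi_i/\sum_i\hat g_i$ for both estimands. Put $\hat\epsilon_{zi}=Y_i(z)-\phi_i^\top\hat\beta_z$, so that
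\[
\hat\tau-\tau_\cS=\frac{\sum_i\hat g_i(\hat\epsilon_{0i}-\hat\epsilon_{1i})}{\sum_i\hat g_i}.
\]
The weighted residuals sum to zero in each arm. Adding the treated sum to the numerator and subtracting the control sum yields the identity
\[
\hat\tau-\tau_\cS=\frac{1}{\sum_i\hat g_i}\sum_i(Z_i-\hat e_i)\,\hat g_i\Big(\frac{\hat\epsilon_{1i}}{\hat e_i}+\frac{\hat\epsilon_{0i}}{1-\hat e_i}\Big).
\]
Apply Proposition \ref{prop:main} to the coordinates of $g_\theta\phi/e_\theta$ and $g_\theta\phi/(1-e_\theta)$. It shows that replacing $\hat\beta_z$ by $\beta_z(\hat\theta)$ costs $o_p(n^{-1/2})$. Hence, for the family $a_\theta$ in \eqref{eq:a},
\begin{equation}\label{eq:lin}
\sqrt n(\hat\tau-\tau_\cS)=R_Z+o_p(1).
\end{equation}

In each arm, $n^{-1}\sum w_j\phi_j\phi_j^\top$ equals $\E[g_\theta\phi\phi^\top]$ at $\theta=\hat\theta$, up to $o_p(1)$. Also $\E[g_\theta\phi\phi^\top]^{-1}\E[g_\theta\phi]=\iota$. It follows that $n\ell_i=w_i\{1/\E g_\theta+o_p(1)|\phi_i|\}$ at $\theta=\hat\theta$, uniformly in $i$. Another use of \eqref{eq:lln} gives
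\begin{equation}\label{eq:hc}
n\hat\Var=V(\hat\theta)+o_p(1).
\end{equation}

\paragraph{Entropy balancing.} Let $o_i(\theta)=e_\theta(X_i)/(1-e_\theta(X_i))$. The balance equation is $\Psi(\theta)=0$, where
\[
\Psi(\theta)=\frac1n\sum_i\{Z_i-(1-Z_i)o_i(\theta)\}\phi_i=\frac1n\sum_i\frac{Z_i-e_\theta(X_i)}{1-e_\theta(X_i)}\,\phi_i .
\]
By Proposition \ref{prop:main}, $\Psi(\hat\theta)=O_p(n^{-1/2})$. The map $\Psi$ is the gradient of a concave function, and by \eqref{eq:lln} its Jacobian is at most $-cI$ on $\Theta$ with high probability. So with high probability it has a unique root $\tilde\theta$, and $\tilde\theta=\hat\theta+O_p(n^{-1/2})$.

Let $\hat\beta_0$ still denote the inverse propensity weighted coefficient. The two ATT estimates are the values of
\[
\frac{1}{\sum_iZ_i}\sum_i\{Z_i-(1-Z_i)o_i(\theta)\}(Y_i-\phi_i^\top\hat\beta_0)
\]
at $\hat\theta$ and at $\tilde\theta$. At $\hat\theta$ this follows from the normal equations, and at $\tilde\theta$ from exact balance. The derivative of this expression at $\hat\theta$ is zero, again by the normal equations, and its second derivative is $O_p(1)$ on $\Theta$. The estimates therefore differ by $O_p(1/n)$, and \eqref{eq:lin} holds for entropy balancing. The proof of \eqref{eq:hc} is unchanged, because \eqref{eq:lln} is uniform in $\theta$.

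\subsection{Coverage}

It suffices to argue along subsequences on which the vector in Proposition \ref{prop:main} converges in law. Then $\kappa_n$ converges to $\kappa=\Pr(J=+)$, computed under the limit law.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first two claims in (a) follow from \eqref{eq:lin}, \eqref{eq:hc} and Proposition \ref{prop:main}. Let
\[
\bar C(\theta)=\Pr\{|\sigma(\theta)\mathsf N|\le c_\alpha V(\theta)^{1/2}\}.
\]
This function is continuous, and $\bar C\ge1-\alpha$ because $\sigma^2\le V$. Since $V>0$, the boundary of the coverage event has probability zero in the limit. The coverage thus tends to $\E\bar C(\vartheta)\ge1-\alpha$.

For (b), let $h(z)$ be the indicator that the interval covers under assignment $z$, minus $\bar C(\theta_z)$. Use $1-\alpha$ in place of $\bar C(\theta_z)$ when $\theta_z$ does not exist. Then $(1-\alpha-C_n)_+\le|\E[h(Z)\mid\cS]|$, so
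\[
\E[(1-\alpha-C_n)_+^2]\le\E\big[\E[h(Z)\mid\cS]^2\big]=\E[h(Z)h(Z')].
\]
In the limit, given $(\vartheta,\vartheta',W,J)$, both factors on the right have mean zero and variance at most $\alpha(1-\alpha)$. They are independent when $J=0$. By the Cauchy--Schwarz inequality and \eqref{eq:J}, the limit is at most $2\alpha(1-\alpha)\kappa$. The last claim in (b) is part of Proposition \ref{prop:main}.

For (c), let $\theta_0$ be the limit of $\hat\theta$, and evaluate all population quantities there. By \eqref{eq:lin}, Proposition \ref{prop:main} and the central limit theorem for $W$,
\[
\sqrt n(\hat\tau-\tau_{\rm PATE})=R_Z+W+o_p(1)\ \rightsquigarrow\ N\big(0,\ \sigma^2+\Var[\tau_i]\big).
\]
With $\gamma=\beta_1-\beta_0$, orthogonality of the projections gives $\Var[\tau_i]=\E[(\epsilon_1-\epsilon_0)^2]+\Var[\phi^\top\gamma]$. By \eqref{eq:hc} and \eqref{eq:V},
\[
n\hat\Var+\hat\gamma^\top\hat S_\phi^2\hat\gamma\ \to\ V+\Var[\phi^\top\gamma]=\E[v_{\theta_0}a_{\theta_0}^2]+\Var[\tau_i]\ \ge\ \sigma^2+\Var[\tau_i]
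\]
in probability. The limit is positive, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
With a constant effect, $\epsilon_1=\epsilon_0$ and $v_\theta a_\theta=g_\theta\epsilon_0/\E g_\theta$. Hence $\E[v_\theta a_\theta\phi]=0$, and \eqref{eq:V} gives $\sigma^2=V$. So $\bar C=1-\alpha$ and $\E[C_n]\to1-\alpha$. Moreover,
\[
\E[(C_n-1+\alpha)^2]=\E[h(Z)h(Z')],
\]
and the upper bound was proved above.

For the lower bound, the event $J=0$ contributes zero in the limit, and $J=+$ contributes $\alpha(1-\alpha)\kappa$. On $J=-$, write $h(Z)=\alpha-I$ and $h(Z')=\alpha-I'$, where $I$ and $I'$ indicate failure to cover. Then $h(Z)h(Z')\ge\alpha^2-\alpha(I+I')$, whose limiting conditional mean is $-\alpha^2$. By \eqref{eq:J}, the total is at least $\alpha(1-2\alpha)\kappa$.

Finally, $|C_n-1+\alpha|\le1$ and $\E[C_n]\to1-\alpha$, so
\[
\E[(1-\alpha-C_n)_+]=\tfrac12\E|C_n-1+\alpha|+o(1)\ge\tfrac12\alpha(1-2\alpha)\kappa_n-o(1).
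\]
Thus the shortfall vanishes only if $\kappa_n\to0$. The converse is Theorem \ref{thm:main}(b).
\end{proof}

\end{document}
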